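# Predictive Control of Switched Linear Systems: A Periodic Stabilizability Test and the Preview It Takes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies what a preview of future parameter values can achieve for discrete-time linear systems, and how long it must be. The state is measured, the preview is exact, and the inputs are unconstrained. For arbitrary switching among finitely many modes, the optimal decay rate is shown to equal the supremum of the uncontrollable growth rates over all periodic mode sequences. This gives a necessary and sufficient test for exponential stabilizability by predictive control, and makes the optimal rate computable to any accuracy for rational data. A least-squares predictive controller approaches this rate with an explicit horizon that is independent of the input matrices. The horizon is a tower of exponentials whose height is the number of states $n$. A height of about $n/2$ is necessary in the worst case, even for arbitrary deterministic controllers, two inputs, and a fixed number of modes. If the parameter ranges over an interval, the periodic test fails and no algorithm can approximate the optimal rate.

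## I. Introduction

Deadbeat Robust Model Predictive Control (DRMPC) [1] replaces robust invariant sets by input sequences that remove each disturbance in finitely many steps. For a controllable time-invariant system with $n$ states, $n$ steps suffice. A principal motivation for DRMPC is its extension to linear time-varying (LTV) and linear parameter-varying (LPV) systems. The subsequent LPV version [2] assumes that the system is controllable within $n$ steps along the predicted parameter sequence.

Two questions lie behind this assumption, and they concern every predictive controller. Which systems can be stabilized if the parameter is known some steps in advance? And how many steps are needed?

### Literature Review

A first line of work characterizes the uniform stabilizability of switched systems by increasing families of linear matrix inequalities, indexed by the length of a window of modes [3]–[5]. Feasibility for some length certifies stabilizability. No general bound on this length appears to be known, so infeasibility up to a given length is inconclusive.

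A second line concerns exact properties. Babaali and Egerstedt [6] proved that controllability along every mode sequence is decidable, with a very large bound on the number of steps. A tower-type upper bound for algebraic difference equations is given in [7]. For a fixed system matrix with input dropouts, stabilizability is decidable [8]. Fixed-time stabilization without future modes is treated in [9].

A third line concerns systems without inputs. By the Berger–Wang theorem [10], their worst growth rate is determined by periodic sequences. Bochi [11] gave quantitative versions.

### Contributions

For finitely many modes, Theorem 8 extends the Berger–Wang formula to controlled systems with preview. Periodic sequences, each examined by the ordinary Hautus test, determine the optimal decay rate. The theorem also gives a sufficient horizon. It depends only on the dimension, the number of modes, the accuracy, and the norm of the system matrices relative to the target rate. Exact deadbeat control is the special case of rate zero.

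Theorem 10 shows that the tower form of this horizon is unavoidable. There are systems that admit deadbeat control with a sufficiently long preview, but that no deterministic controller can keep bounded with a preview up to a tower of height $\lfloor n/2\rfloor-2$.

Theorem 15 shows that the finiteness of the parameter set is essential. For one real parameter entering affinely, with the dimension part of the problem data, no algorithm distinguishes deadbeat controllable systems from unstabilizable ones.

## II. Background and Terminology

### A. Basic Terminology and Notation

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$. The **tower function** is given by $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$.

A **partial linear map** $f$ on $\mathbb R^n$ is a linear map defined on a subspace $\operatorname{dom}f$. Its norm is the operator norm on that subspace, and its **rank** is the dimension of its image. A composition is defined wherever all its steps are. The norm is submultiplicative, and the rank of a composition is at most that of any factor.

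### B. Control System

Consider the system
$$x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k+d_k,\tag{1}$$
with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, and disturbance $d_k$. The parameter $\theta_k\in\Theta$ varies arbitrarily. The following is assumed everywhere except in Section VI.

**Assumption 1 (finitely many modes).** The set $\Theta$ has $s$ elements, where $2\le s<\infty$.

**Definition 2 (preview and decay rate).** (a) A **controller with preview** $L\in\{1,2,\dots,\infty\}$ is any deterministic rule that computes $u_k$ from $x_0,\dots,x_k$ and $\theta_0,\dots,\theta_{k+L-1}$. (b) It **attains the rate** $\rho>0$ if there is a constant $c$ such that, without disturbances,
$$\|x_k\|+\|u_k\|\le c\rho^k\|x_0\|$$
for all $k$, all $x_0$, and all parameter sequences. (c) $\rho_L$ is the infimum of the rates attainable with preview $L$.

Words over $\Theta$ are read *backward in time*: $w=i_1\cdots i_N$, of length $|w|=N$, stands for $(\theta_0,\dots,\theta_{N-1})=(i_N,\dots,i_1)$. Without disturbances,
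$$x_N=\Phi_wx_0+R_w\mathbf u,$$
where $\mathbf u$ stacks the inputs, $\Phi_w$ is the transition matrix, and $R_w$ is the controllability matrix.

**Definition 3 (periodic rate).** A number $\lambda\in\mathbb C$ is an **uncontrollable eigenvalue** of a nonempty word $w$ if $\operatorname{rank}[\lambda I-\Phi_w,\;R_w]<n$. The **periodic rate** $\rho_{\rm per}$ is the supremum of $|\lambda|^{1/|w|}$ over all such pairs, or zero if there are none.

### C. Costate Maps

For $i\in\Theta$, let $f_i$ be the restriction of $A(i)^{\mathrm T}$ to $\ker B(i)^{\mathrm T}$, and put $f_w=f_{i_N}\circ\dots\circ f_{i_1}$. Then $f_w$ is the restriction of $\Phi_w^{\mathrm T}$ to $\ker R_w^{\mathrm T}$. Hence, without disturbances and for any inputs,
$$p^{\mathrm T}x_N=f_w(p)^{\mathrm T}x_0\qquad\forall\,p\in\operatorname{dom}f_w.\tag{2}$$
If a subspace of $\operatorname{dom}f_w$ is invariant under $f_w$, all eigenvalues of $f_w$ on it are uncontrollable eigenvalues of $w$.

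Let $\mathbb V(w)$ be the image of $f_w$, and call its dimension the **rank** of $w$.

**Lemma 4 (transport of images).** Suppose that $v$, $v'$ and $vy$ all have rank $r$, and that $y$ ends with $v'$. Then $f_y$ is defined on all of $\mathbb V(v)$ and maps it bijectively onto $\mathbb V(v')$.

***Proof:*** The space $\mathbb V(vy)=f_y(\mathbb V(v)\cap\operatorname{dom}f_y)$ is contained in $\mathbb V(v')$. The spaces $\mathbb V(v)$, $\mathbb V(vy)$ and $\mathbb V(v')$ all have dimension $r$. $\square$

## III. Predictive Control with Finite Preview

### A. Optimization Problem

Fix a horizon $N$. At each time $k\in\{0,N,2N,\dots\}$, the **least-squares predictive controller** reads the word $w$ of the next $N$ modes and solves
$$\min_{\mathbf u}\ \|\Phi_wx_k+R_w\mathbf u\|.\tag{3}$$
It applies the solution of minimum norm during the next $N$ steps. No terminal set is used. Define
$$\kappa_N=\max_{|w|=N}\|f_w\|.$$
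The system has **deadbeat horizon** $N$ if $\kappa_N=0$.

**Lemma 5 (elementary rate bounds).** For every $N$,
$$\rho_{\rm per}\le\rho_\infty\le\rho_N\le\kappa_N^{1/N}.$$
Controller (3) attains every positive rate $\rho\ge\kappa_N^{1/N}$.

***Proof:*** Let $\Pi$ be the orthogonal projector onto $\ker R_w^{\mathrm T}$. Controller (3) gives $x_{k+N}=\Pi\Phi_wx_k$, and $\|\Pi\Phi_w\|=\|\Phi_w^{\mathrm T}\Pi\|=\|f_w\|$. The inputs and intermediate states are linear in $x_k$. Their gains are bounded because there are finitely many words of length $N$.

For the first inequality, let $p\ne0$ satisfy $R_w^{\mathrm T}p=0$ and $\Phi_w^{\mathrm T}p=\lambda p$. If $w$ is repeated periodically, then $p^{\mathrm T}x_{j|w|}=\lambda^jp^{\mathrm T}x_0$ for any inputs. $\square$

### B. Transients of Matrix Products

The maps $f_w$ are only partially defined and depend discontinuously on $B$, so the usual theory of matrix products does not apply to them directly. They will be reduced to ordinary matrices on a much larger space, for which the following estimate is needed. The rescaling in its proof follows an idea of Bochi [11].

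**Lemma 6 (transient bound).** Let $\mathcal M$ be a finite set of real $D\times D$ matrices of norm at most $K\ge1$. Suppose that every product of elements of $\mathcal M$ has spectral radius at most one. Then every product of at most $k\geq 1$ elements has norm at most $(4kD^2K)^{2D}$.

***Proof:*** The Berger–Wang theorem [10] states that the joint spectral radius of a bounded set of matrices equals the supremum of $(\text{spectral radius})^{1/\text{length}}$ over its products. So here it is at most one. By scaling and continuity, it may be assumed to be less than one. Then $x\mapsto\sup_P\|Px\|$, taken over all products $P$ including the identity, is a norm in which every product is nonexpansive.

By John's theorem, this norm is within a factor $\sqrt D$ of an ellipsoidal norm. After an orthogonal change of coordinates, there is thus a matrix $S=\operatorname{diag}(t_1,\dots,t_D)$, with $t_1\ge\dots\ge t_D>0$, such that all products of the matrices $\tilde M=SMS^{-1}$ have norm at most $\sqrt D$.

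The following fact is used twice. Suppose all products of at most $k$ matrices from a family have norm at most $c\geq1$, and each matrix is perturbed by at most $1/(2kc)$ in norm. Then the perturbed products of at most $k$ factors have norm at most $2c$. Indeed, by telescoping, their maximal norm $c'$ satisfies $c'\le c+c'/2$.

Put $\Gamma=4kD^2K$. Split the indices into consecutive groups by cutting wherever $t_i/t_{i+1}>\Gamma^2$. Define a diagonal matrix $S'$ by replacing the ratio at each cut with $\Gamma$ and keeping all other consecutive ratios. Let $M'=S'MS'^{-1}$. Then:

- $M'$ and $\tilde M$ have the same diagonal blocks.
- Below these blocks, the entries of both are at most $K/\Gamma$ in modulus.
- Above these blocks, the entries of $M'$ are at most $\sqrt D/\Gamma$ in modulus.

Deleting the lower blocks of $\tilde M$ is a perturbation of norm at most $DK/\Gamma$. The resulting block triangular matrices therefore have products bounded by $2\sqrt D$, and so do their block diagonal parts.

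Each $M'$ differs from its block diagonal part by at most $D^{3/2}K/\Gamma=1/(4k\sqrt D)$. Hence the products of the $M'$ are bounded by $4\sqrt D$. The condition number of $S'$ is at most $\Gamma^{2D-2}$, and $4\sqrt D\le\Gamma^2$. $\square$

## IV. System-theoretic Guarantees

### A. Optimal Decay Rate

**Definition 7 (horizon bound).** For $a\ge1$ and $0<\varepsilon\le1$, let $L(n,s,a,\varepsilon)=\ell_n$, where
$$\ell_0=\left\lceil\frac{(2n+1)(2+\ln a)}{\varepsilon}\right\rceil,\qquad \ell_{j+1}=s^{4\ell_j}.$$

**Theorem 8 (periodic test and sufficient preview).** Under Assumption 1,
$$\rho_{\rm per}=\rho_\infty=\inf_{L<\infty}\rho_L.\tag{4}$$
More precisely, let $\rho>0$ and $a\ge1$ satisfy $\rho_{\rm per}\le\rho$ and $\|A(i)\|\le a\rho$ for all $i$. For $0<\varepsilon\le1$ and $L=L(n,s,a,\varepsilon)$,
$$\kappa_L\le(e^\varepsilon\rho)^L.\tag{5}$$
Hence controller (3) with horizon $L$ attains the rate $e^\varepsilon\rho$.

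***Proof:*** By Lemma 5, it suffices to prove (5). Dividing all $A(i)$ by $\rho$ reduces this to $\rho=1$. Put $\eta=\varepsilon/(2n+1)$. The following claim is proved by induction on $j=0,\dots,n$.

*Claim.* There is $C\ge1$ with $\ln(aC)\le\eta\ell_j$ such that
$$\|f_w\|\le Ce^{2j\eta|w|}\tag{6}$$
whenever $w$ is empty or has rank greater than $n-j$.

For $j=0$, take $C=1$. Now suppose that the claim holds for some $j<n$. Write $r=n-j$, $\ell=\ell_j$ and $\mu=e^{(2j+1)\eta}$, and let $w$ be a nonempty word of rank exactly $r$. All its factors have rank at least $r$.

*Step 1: factorization.* Repeatedly remove from $w$ the shortest nonempty prefix of rank $r$, and call these prefixes *pieces*. The remainder is empty or has rank greater than $r$. The same holds for each piece $v$ without its last letter. So (6) gives
$$\|f_v\|\le aCe^{2j\eta|v|}.$$
Call a piece *long* if $|v|\ge\ell$, and *short* otherwise. Since $aC\le e^{\eta\ell}$, long pieces satisfy $\|f_v\|\le\mu^{|v|}$.

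If there is no short piece, then $\|f_w\|\le C\mu^{|w|}$, which is stronger than the bound derived below. Otherwise, cut $w$ after each short piece:
$$w=y_0y_1\cdots y_k\,z.$$
Each $y_i$ consists of long pieces followed by one short piece $v_i$. The word $z$ consists of long pieces and the remainder. Thus
$$\|f_{y_i}\|\le aC\mu^{|y_i|},\qquad\|f_z\|\le C\mu^{|z|}.\tag{7}$$

*Step 2: reduction to matrices.* For $i\geq1$, the word $v_{i-1}y_i$ is a factor of $w$ and has rank $r$. By Lemma 4, $f_{y_i}$ maps all of $\mathbb V(v_{i-1})$ onto $\mathbb V(v_i)$.

Form the external orthogonal direct sum of the spaces $\mathbb V(v)$, with one summand for each distinct short piece $v$. Its dimension is at most $ns^\ell\le D:=\ell s^\ell$. Let $M_i$ be the operator that maps the summand of $v_{i-1}$ to that of $v_i$ by $\mu^{-|y_i|}f_{y_i}$ and vanishes on the other summands. By (7), $\|M_i\|\le aC$.

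Any product of the $M_i$, in any order, has at most one nonzero block. If this block is off the diagonal, the product is nilpotent. If it is on the diagonal, it equals $\mu^{-|y|}f_y$ on a subspace that is invariant under $f_y$, for some word $y$. Its eigenvalues then have modulus at most one, because $\rho_{\rm per}\le1$. So Lemma 6 applies.

The image of $f_{y_0}$ lies in $\mathbb V(v_0)$, and $k\le|w|$. Therefore
$$\|f_w\|\le aC^2\,(4|w|D^2aC)^{2D}\mu^{|w|}.$$

*Step 3: constants.* Since $|w|^{2D}\le(2D/\eta)^{2D}e^{\eta|w|}$, inequality (6) holds for $j+1$ with
$$C'=aC^2(8D^3aC/\eta)^{2D}\ge C.$$
Note that $1/\eta\le\ell\le D$, $\ell\ge6$, and $\ln(8D^4)\le D$. Hence
$$\frac{\ln(aC')}{\eta}\le(2D+2)\ell+2D\ell\ln(8D^4)\le3D^2\ell=3\ell^3s^{2\ell}\le s^{4\ell}.$$
This proves the claim.

For $j=n$, the claim covers all words of positive rank, and words of rank zero have norm zero. For $|w|=\ell_n$ it gives $\|f_w\|\le e^{(2n+1)\eta\ell_n}=e^{\varepsilon\ell_n}$. $\square$

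The horizon does not depend on $B$, however close the system is to losing controllability. The constant $c$ in Definition 2 does depend on $B$, and no uniform bound on it is claimed.

### B. Input-to-State Stability and Deadbeat Control

**Corollary 9 (robust predictive control).** Let Assumption 1 hold.

(a) Some controller with finite or infinite preview attains a rate below one if and only if $\rho_{\rm per}<1$. In this case, controller (3) with a suitable finite horizon is input-to-state stabilizing. It satisfies any state and input constraints that contain the origin in their interior, provided that $x_0$ and the disturbances are sufficiently small.

(b) A finite deadbeat horizon exists if and only if $\rho_{\rm per}=0$.

(c) For rational matrices, $\rho_\infty$ can be computed to any prescribed accuracy.

***Proof:*** (a) The equivalence follows from (4). Choose $L$ with $\kappa_L<1$. With disturbances, each block of $L$ steps gives
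$$\|x_{k+L}\|\le\kappa_L\|x_k\|+c\sup_j\|d_j\|.$$
The states and inputs within a block have bounded gains. Thus
$$\|x_k\|+\|u_k\|\le c'\rho^k\|x_0\|+c'\sup_j\|d_j\|$$
for some $c'$ and some $\rho<1$. Both remaining assertions follow.

(b) Necessity follows from Lemma 5. Sufficiency is a rank repetition argument in the spirit of [6]. Suppose there is no deadbeat horizon, and let $r\ge1$ be the largest rank attained by arbitrarily long words. Choose $\ell\geq1$ such that all words of length $\ell$ have rank at most $r$. A sufficiently long word of rank $r$ contains a factor $vyv$ with $|v|=\ell$. By Lemma 4, $f_{yv}$ is an automorphism of $\mathbb V(v)$, so $\rho_{\rm per}>0$.

(c) Given $\delta>0$, choose $a\ge\max\{1,\max_i\|A(i)\|/\delta\}$ and apply Theorem 8 with $\rho=\max\{\rho_\infty,\delta\}$. The computable number $\kappa_L^{1/L}$ lies between $\rho_\infty$ and $e^\varepsilon\max\{\rho_\infty,\delta\}$. $\square$

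## V. Worst-case Example

**Theorem 10 (necessary preview).** There are constants $s$ and $c$ such that, for every $n\ge6$, there is a system (1) with $n$ states, two inputs, $s$ modes and $\|A(i)\|\le c^n$ that has the following properties.

(a) $\rho_{\rm per}=0$, so a finite deadbeat horizon exists.

(b) Every controller with preview $L\le\operatorname{tow}(\lfloor n/2\rfloor-2)$ has an unbounded closed-loop trajectory, even without disturbances.

For these systems, Theorem 8 with $\rho=\varepsilon=1/2$ starts from $\ell_0=O(n^2)$. So the least stabilizing preview is a tower of height $\Theta(n)$.

The costate will be a polynomial whose roots act as pebbles, moved by a robot that walks on a group. The robot runs nested counters, a classical device for non-elementary lower bounds; see, e.g., [12]. The difficulty is that the robot must get stuck for *every* initial polynomial and *every* mode sequence.

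### A. Example System

Let $\alpha$ be a real transcendental number, and consider the Möbius maps
$$\tau(t)=t+1,\qquad\delta(t)=2t,\qquad\gamma(t)=\frac{\alpha t+2}{t+\alpha}.$$
Let $H=\langle\tau,\delta\rangle$ and $G=\langle H,\gamma\rangle$, with composition as the product.

**Lemma 11 (free product).** $G$ is the free product of $H$ and the infinite cyclic group $\langle\gamma\rangle$.

***Proof:*** This is a standard specialization argument. Up to conjugation, a nontrivial relation would have the form $\gamma^{k}=\mathrm{id}$ or $\gamma^{k_1}h_1\cdots\gamma^{k_r}h_r=\mathrm{id}$, with nonzero exponents and $h_i\in H\setminus\{\mathrm{id}\}$. Represent $\gamma^{\pm1}$ by $\left[\begin{smallmatrix}\alpha&\pm2\\ \pm1&\alpha\end{smallmatrix}\right]$. The corresponding matrix product would be scalar identically in $\alpha$.

At $\alpha=\sqrt2$, these two matrices and their powers have rank one. Their images and kernels are the projective points $\pm\sqrt2$. Every element of $H$ has the form $t\mapsto2^kt+b$ with $b$ rational, so only the identity sends one of these points to one of these points. The product therefore has rank exactly one, and it is not scalar. $\square$

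Put $\tau_i=\gamma^i\tau\gamma^{-i}$ and $\delta_i=\gamma^i\delta\gamma^{-i}$ for $i=0,1$. Further, let
$$\Sigma=\{\mathrm{id},\tau_0^{\pm1},\tau_1^{\pm1},\delta_0^{\pm1},\delta_1^{\pm1}\},\qquad\omega=\gamma^2,\qquad\hat\sigma=\omega^{-1}\sigma\omega\quad(\sigma\in\Sigma).$$

**Pebbles.** Identify $\mathbb R^n$ with the polynomials of degree less than $n$. Assign to each of finitely many *colors* $o$ a real number $\zeta_o$, such that these numbers are algebraically independent over $\mathbb Q(\alpha)$. The points $h(\zeta_o)$, for $h\in G$, are then finite, pairwise distinct, and outside $\mathbb Q(\alpha)$.

Suppose the robot is at $g\in G$ and the costate is $p\ne0$. The number of **pebbles** of color $o$ at position $gh$ is defined as the multiplicity of the root $h(\zeta_o)$ of $p$. There are fewer than $n$ pebbles in total.

**Instructions.** Let $I$ and $O$ be lists of at most two colors, and let $\pi_I=\prod_{o\in I}(t-\zeta_o)$. Let $h\in G$ have the denominator $b_h(t)$, with coefficients in $\mathbb Q(\alpha)$. The **instruction** $(I,h,O)$ is the partial linear map
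$$\pi_I\,q\ \longmapsto\ \pi_O\,b_h^{\,n-3}\,(q\circ h),\qquad\deg q\le n-3.\tag{8}$$
It picks up the pebbles $I$ at the position $g$ of the robot, moves the robot to $gh$, and drops the pebbles $O$ there. All other pebbles stay in place.

For each nonconstant denominator $b_h$ in use, there is also a **cleanup** map $b_hq\mapsto q$, defined for $\deg q\le n-2$. It lowers the degree and affects neither the robot nor the pebbles. All these maps are injective, with domains of codimension at most two.

**The program.** There are six *trips* $e\in\{\mathsf x,\mathsf y_0,\dots,\mathsf y_4\}$, each with four *token* colors $e^0,\dots,e^3$. Three more token colors are $\mathsf{in}$, $\mathsf{go}$ and $\mathsf{end}$. The *links* $(j',j)$ are the pairs $(e^0,e^1)$, $(e^2,e^3)$ and $(\mathsf{go},\mathsf{end})$. The remaining colors are $\mathsf X_0,\mathsf X_1,\mathsf Z,\mathsf P_+,\mathsf P_-$, and one color $\mathsf Y_j$ for each link $(j',j)$.

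The modes are the cleanups and the following instructions, for all links, all trips, and all $\sigma\in\Sigma$. Their number does not depend on $n$.

| Instruction | Picks up | Moves by | Drops |
|---|---|---|---|
| skip | $j'$ | $\tau_i^k$, $i\in\{0,1\}$, $-16\le k\le16$ | $j$ |
| call | $j'$ | $\omega$ | $\mathsf{in},\ \mathsf Y_j$ |
| init | $\mathsf{in}$ | $\mathrm{id}$ | $\mathsf x^0,\ \mathsf X_0$ |
| cross | $e^1$ | $\hat\sigma$ | $e^2$ |
| X-step 1 | $\mathsf x^3,\ \mathsf X_0$ | $\tau_0^{-1}$ | $\mathsf y_1^0,\ \mathsf X_0$ |
| X-step 2 | $\mathsf x^3,\ \mathsf X_0$ | $\hat\sigma$ | $\mathsf y_2^0,\ \mathsf X_1$ |
| X-step 3 | $\mathsf x^3,\ \mathsf X_1$ | $\tau_0$ | $\mathsf y_3^0,\ \mathsf X_1$ |
| X-step 4 | $\mathsf x^3,\ \mathsf X_1$ | $\tau_0$ | $\mathsf y_4^0,\ \mathsf X_0$ |
| Y-step $r=1,2,3,4$ | $\mathsf y_r^3,\ \mathsf Y_j$ | $\tau_1,\ \mathrm{id},\ \tau_1^{-1},\ \hat\sigma$, respectively | $\mathsf x^0,\ \mathsf Y_j$ |
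| exit | $\mathsf x^3,\ \mathsf X_0$ | $\mathrm{id}$ | $\mathsf y_0^0$ |
| return | $\mathsf y_0^3,\ \mathsf Y_j$ | $\omega^{-1}$ | $j$ |
| start$_\pm$ | $\mathsf{end},\ \mathsf Z$ | $\mathrm{id}$ | $\mathsf{go},\ \mathsf P_\pm$ |

Each mode consists of multiplications and divisions by fixed polynomials and a fixed Möbius substitution. So it and its inverse have norm at most $c_0^n$, for a constant $c_0$.

Let $f_i$ be the map of mode $i$ multiplied by $Ec_0^n$, where the constant $E\ge1$ is chosen below. Then $\|f_i(p)\|\ge E\|p\|$ on the domain. Choose $B(i)\in\mathbb R^{n\times2}$ with $\ker B(i)^{\mathrm T}=\operatorname{dom}f_i$. Let $A(i)^{\mathrm T}$ equal $f_i$ on this subspace and vanish on its orthogonal complement. Then $\|A(i)\|\le Ec_0^{2n}$.

### B. Absence of Periodic Obstructions

**Lemma 12 (no periodic runs).** No word of the example system has an uncontrollable eigenvalue.

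***Proof:*** Suppose that $w$ has one. The real or imaginary part of the eigenvector gives a nonzero polynomial to which $w$ can be applied infinitely often. By injectivity, the polynomial never becomes zero. Since cleanups lower the degree, $w$ contains an instruction.

*Levels.* Let the *level* be the homomorphism $G\to\mathbb Z$ with $\gamma\mapsto1$ and $H\mapsto0$. A call raises the level of the robot by two and creates a $\mathsf Y$-pebble. A return does the opposite. No other mode changes the level or the number of $\mathsf Y$-pebbles. As this number is bounded, the level of the robot is periodic.

Let $l$ be its minimum. Some instruction begins at level $l$. No call ends there, and no return begins there.

*Balance.* For each color and level, the numbers of drops and of pick-ups per period agree, because the number of pebbles is bounded. This has the following consequences.

- $\mathsf Z$ is never dropped. So there is no start, and $\mathsf{go}$ is never picked up.
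- The token $\mathsf{in}$ is not dropped at level $l$. So there is no init at level $l$, and by the balance of the $\mathsf X$-pebbles, no exit either.
- The balance of $\mathsf Y_j$ at level $l+2$ equates the calls from level $l$ with the returns to level $l$, separately for each link. Hence, at level $l$, the tokens $e^0,\dots,e^3$ of one trip are all dropped and picked up equally often.

Thus X-step $r$ and Y-step $r$ occur at level $l$ the same number $N_r$ of times per period. If all $N_r$ were zero, no token $e^0$ would be dropped at level $l$. Then no instruction could begin there. So some $N_r$ is positive.

*Coordinates.* For $i=0,1$, let $G$ act from the right on $\mathbb Z\times\mathbb R$ as follows. The element $\gamma$ sends $(k,v)$ to $(k+1,v)$. An element $h\in H$ sends $(k,v)$ to $(k,h^{-1}(v))$ if $k=l+i$, and fixes it otherwise. This is well defined by Lemma 11.

The first component of $(0,0)\cdot g$ is the level of $g$. Denote the second by $\nu_i(g)$. For $g$ at level $l$,
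$$\nu_i(g\tau_i)=\nu_i(g)-1,\qquad\nu_i(g\tau_{1-i})=\nu_i(g\hat\sigma)=\nu_i(g).\tag{9}$$

At level $l$, no $\mathsf X$- or $\mathsf Y$-pebble is created or destroyed. By (9), the $\mathsf Y$-pebbles there keep their values of $\nu_0$. The robot visits one of them in every period, and its pair (level, $\nu_0$) evolves by the group action. So this pair takes only finitely many values during the entire run.

Every pebble lies at its initial position or at one that the robot has visited. Hence $\nu_0$ is bounded on the $\mathsf X$-pebbles at level $l$. By symmetry, $\nu_1$ is bounded on the $\mathsf Y$-pebbles at level $l$.

*Contradiction.* The sums of these bounded coordinates change by fixed amounts per period, which must be zero. The $\mathsf Y$-pebbles give $N_1=N_3$. The $\mathsf X$-pebbles give $N_1=N_3+N_4$. So $N_4=0$, and the balance of the color $\mathsf X_1$ gives $N_2=0$.

Now only X-step 1 affects the $\mathsf X_0$-pebbles at level $l$. Their sum of $\nu_0$ is bounded, so $N_1=0$. All $N_r$ vanish, a contradiction. $\square$

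### C. Controller Evaluation

Call a polynomial *clean* if it is a nonzero constant times the linear factors of its pebbles. An instruction applies to a clean polynomial if the required pebbles are at the robot's position and at most $n-3$ others exist. Cleanups then make the result clean again. Their number depends only on the instruction and the number of pebbles, and they are not mentioned below.

Let $K_h=8\operatorname{tow}(h+1)$, so that $K_0=16$.

**Lemma 13 (long runs).** Suppose the polynomial is clean, the robot stands at $g$ on the token $j'$ of a link $(j',j)$, and at most $n-3-2h$ further pebbles exist. Then some word moves the robot to any prescribed target of the following kinds and replaces the token by $j$ at that target:

(a) $g\tau_i^k$, with $i\in\{0,1\}$ and $|k|\le K_h$;

(b) if $h\ge1$, $g\sigma_1\cdots\sigma_N$, with $\sigma_1,\dots,\sigma_N\in\Sigma$ and $N\le K_{h-1}$.

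In case (b), the word has length at least $N$. The further pebbles stay in place, and the word depends on them only through their number.

***Proof:*** For $h=0$, use a skip. Let $h\ge1$, and assume (a) for $h-1$.

For (b), put $g_k=g\sigma_1\cdots\sigma_k$. Perform a call and an init, which place $\mathsf X_0$ and $\mathsf Y_j$ at $g\omega$. A trip consists of a link, a cross, and another link. By the induction hypothesis, it can take the robot between any two of the points
$$g_k\omega\tau_i^{\,v},\quad g_{k+1}\omega\tau_i^{\,v},\qquad i\in\{0,1\},\ |v|\le K_{h-1},$$
because $g_{k+1}\omega=g_k\omega\hat\sigma_{k+1}$.

A *round of type $r$* consists of a trip to the $\mathsf X$-pebble, X-step $r$, a trip to the $\mathsf Y$-pebble, and Y-step $r$. Suppose that $\mathsf X_0$ is at $g_k\omega\tau_0^k$ and $\mathsf Y_j$ is at $g_k\omega$, which holds for $k=0$. Proceed as follows.

1. $k$ rounds of type 1 bring $\mathsf X_0$ to $g_k\omega$ and $\mathsf Y_j$ to $g_k\omega\tau_1^k$.
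2. One round of type 2 puts $\mathsf X_1$ at $g_{k+1}\omega$.
3. $k$ rounds of type 3 bring $\mathsf X_1$ to $g_{k+1}\omega\tau_0^k$ and $\mathsf Y_j$ to $g_k\omega$.
4. One round of type 4 puts $\mathsf X_0$ at $g_{k+1}\omega\tau_0^{k+1}$ and $\mathsf Y_j$ at $g_{k+1}\omega$.

After $N$ such stages, travel to $\mathsf X_0$ and exit. Then travel to $\mathsf Y_j$ and return. This proves (b).

For (a), note that $\delta_i\tau_i\delta_i^{-1}=\tau_i^2$. By binary expansion, $\tau_i^k$ is a product of at most $3b-2$ elements of $\Sigma$ if $|k|<2^b$. With $T=\operatorname{tow}(h)\ge2$ and $b=T+4$, one has $K_h<2^b$ and $3b-2\le8T=K_{h-1}$. So (a) follows from (b). $\square$

***Proof of Theorem 10:*** Part (a) follows from Lemma 12 and Corollary 9(b). For part (b), let $h=\lfloor n/2\rfloor-2$ and
$$p_*=(t-\zeta_{\mathsf{end}})(t-\zeta_{\mathsf Z}),\qquad p_\pm=(t-\zeta_{\mathsf{end}})(t-\zeta_{\mathsf P_\pm}).$$
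Then $p_*=c_+p_++c_-p_-$ with constants $c_\pm$ that do not depend on $n$. Choose $E\ge1$ such that
$$E\|p_*\|\ge2\bigl(|c_+|\|p_+\|+|c_-|\|p_-\|\bigr).$$

Apply start$_\pm$ to $p_*$, followed by the word $v$ of Lemma 13(b) for $K_{h-1}$ letters that are all equal to the identity. This word is the same for both signs, and $|v|\ge\operatorname{tow}(h)$. The result is $b_\pm p_\pm$, for scalars $b_\pm$ with $|b_\pm|\|p_\pm\|\ge E\|p_*\|$. Hence
$$|c_+/b_+|+|c_-/b_-|\le1/2.$$
It follows that for every $x$, at least one sign satisfies
$$|b_\pm p_\pm^{\mathrm T}x|\ge2|p_*^{\mathrm T}x|.\tag{10}$$

Build the parameter sequence from blocks of length $N=|v|+1$. In forward time, each block consists of $v$ reversed, followed by start$_+$ or start$_-$. By (2), for any inputs,
$$p_*^{\mathrm T}x_{(j+1)N}=b_\pm p_\pm^{\mathrm T}x_{jN},$$
where the sign is that of the block beginning at time $jN$.

If $L\le|v|$, none of the inputs before time $jN$ depends on that sign. So $x_{jN}$ is determined by the earlier signs, and the new sign can be chosen to satisfy (10) at $x=x_{jN}$. For $x_0=p_*$, this gives $\|x_{jN}\|\ge2^j\|p_*\|$ for all $j$. $\square$

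## VI. Continuous Parameter Sets

Assumption 1 is now dropped. The definitions and identity (2) remain valid.

**Remark 14 (failure of the periodic test).** Let $A$ be twice a planar rotation by an irrational multiple of $\pi$, and let $B(\theta)=(1-\theta^2,\,2\theta)^{\mathrm T}$ with $\theta\in[-1,1]$. An uncontrollable eigenvector would be orthogonal to a nonzero real vector, and hence a multiple of a real vector. No positive power of $A^{\mathrm T}$ has a real eigenvector, so $\rho_{\rm per}=0$.

On the other hand, $B(\theta)$ spans every line as $\theta$ varies. So $\theta_k$ can be chosen with $B(\theta_k)\perp(A^{\mathrm T})^{-k-1}p$ for a fixed $p\ne0$. Then (2) gives $\rho_\infty\ge2$.

**Theorem 15 (inapproximability).** Consider systems (1) of arbitrary dimensions, with $\Theta=[0,1]$ and with $A,B$ affine in $\theta$ with rational coefficients. No algorithm distinguishes between the following two cases, even if one of them is promised to hold.

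(a) For some $M$, all matrices $R_w$ with $|w|=M$ have rank $n$. Thus deadbeat control with preview $M$ and bounded gains is possible, and $\rho_\infty=0$.

(b) For some parameter sequence and initial state, $\|x_k\|\ge c2^k$ holds for all inputs, with $c>0$. Thus $\rho_\infty\ge2$.

***Proof:*** Let $U_1,\dots,U_J$ be disjoint closed unit squares in the plane with integer corners. Let $\varphi$ be the map that equals a given rational affine map $\varphi_j$ on $U_j$. Kari [13], building on Hooper [14], showed that it is undecidable whether some forward orbit of $\varphi$ stays in $\bigcup_jU_j$ forever. Let $o_j$ be the lower left corner of $U_j$.

The costate space is $W_0\oplus\dots\oplus W_{J+2}$. Each block is subjected to linear tests and mapped to the next block, cyclically.

- For $i\le J$, the block $W_i$ holds vectors $z_0,\dots,z_i\in\mathbb R^3$. Its tests include $z_{l+1}=\theta z_l$ for $l<i$. For $i<J$, its map appends $\theta z_i$.
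- If these tests hold on $W_J$, then $q(\theta)z_0$ is a fixed linear function of the block for every polynomial $q$ of degree at most $J$. This gives the further test $\prod_{j=1}^J(\theta-j/J)\,z_0=0$.
- Write $z_0=(e,\xi)\in\mathbb R\times\mathbb R^2$. By Lagrange interpolation, a fixed linear map sends $W_J$ to $W_{J+1}=\mathbb R^5$ with the value $(e,\ \xi-eo_j,\ e\varphi_j(\xi/e))$ at $\theta=j/J$. The last entry is understood as a linear function of $(e,\xi)$.
- On $W_{J+1}$, and again on $W_{J+2}=\mathbb R^4$, the test is that the second coordinate equals $\theta e$. The map deletes that coordinate.

Let $B(\theta)^{\mathrm T}$ stack all tests, and let $A(\theta)^{\mathrm T}$ be twice the resulting block map. Both are affine in $\theta$. Distinct blocks evolve separately, and each block map is injective on the vectors that pass its tests.

Consider a nonzero vector $(e,\xi)\in W_0$ that survives a full cycle. The tests force $\theta$ to keep one value $j/J$ during the first $J+1$ steps. The last two tests force $\xi-eo_j\in e[0,1]^2$. Hence $e\ne0$ and $\xi/e\in U_j$. The cycle ends at a multiple of $(1,\varphi(\xi/e))$. Conversely, every step of $\varphi$ is realized in this way.

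If no orbit stays in the squares forever, compactness bounds the time for which any orbit can stay. Then $\operatorname{dom}f_w=\{0\}$ for all words of some length $M$. So all these $R_w$ have rank $n$, and their pseudoinverses are bounded on the compact set $[0,1]^M$. This is case (a).

Otherwise, the limit set of an orbit that stays forever contains a two-sided orbit. This yields parameters $\theta_k$ and costates $p_k=f_{\theta_k}(p_{k+1})$ for all $k\ge0$, with $p_0\ne0$ and $\|p_k\|\le c'2^{-k}$. By (2), $p_k^{\mathrm T}x_k=p_0^{\mathrm T}x_0$ for all inputs. Taking $x_0=p_0$ gives case (b). $\square$

## VII. Conclusion

For finitely many modes, exact preview and unconstrained inputs, periodic sequences determine the best decay rate of any predictive controller. A least-squares controller without a terminal set approaches this rate with an explicit horizon. Exact deadbeat control, as used in DRMPC, is possible precisely when the periodic rate is zero.

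The preview needed for stabilization is a tower of height linear in the dimension in the worst case. The heights obtained here, about $n/2$ and $n$, do not coincide. For a continuous parameter, the optimal rate cannot be approximated algorithmically at all.

The lower bounds rely on specially constructed systems and say nothing about typical plants. They do show that a short controllability horizon, as assumed in [2], is a substantial hypothesis that does not follow from controllability along every parameter sequence.
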